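\documentclass[preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[left=1in,right=1.2in,top=1in,bottom=1in]{geometry}

\newcommand{\bt}{\mathbf{t}}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{remark}[equation]{Remark}
\newtheorem{example}[equation]{Example}

\begin{document}

\begin{frontmatter}
\title{Lower bounds for weighted consensus division of graphical cakes, sharp for tall trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A weighted consensus division cuts a cake into $k\geq2$ shares so that each of $n$ agents values every share at a prescribed positive entitlement. For $n=k=2$, Hanke and Pires showed that a total of $2h+2$ connected pieces suffices on a tree of height $h$. They asked whether that many can be necessary, and left the case $n\geq3$ open.

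For all $n$, $k$, $h$ and all entitlements, we construct a tree of height $h$ with valuations that force $n(k-1)h+k$ connected pieces. We prove that this number always suffices if $h\geq 2n-1$, and that it suffices at every height if $n\leq2$ or the entitlements are equal. Thus unequal entitlements, which can almost double the number of cuts on a circle, leave the worst case on tall trees unchanged. A height linear in $n$ is needed for this: with two irrational entitlements and $h\leq n-2$, more pieces can be necessary.

Under any of the same three conditions, with $r\geq1$ in place of $h$, the worst case for graphs with $s$ components of radius at most $r$ is exactly $s+(k-1)(nr+\min\{n,s\})$. We also show that for weighted proportional division between two agents with unequal entitlements, the worst case on trees of height $h$ is exactly $h+3$. For $h=1$ this answers a further question of Hanke and Pires.
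\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

People who share a resource, traditionally called a cake, usually disagree about what its parts are worth. It is nevertheless possible to cut the cake so that they all agree about the resulting shares. Given $n$ agents and positive entitlements $t_1,\dots,t_k$ with sum $1$, a \textbf{weighted consensus division} is a division into $k$ shares in which every agent values the $j$th share at exactly $t_j$. When $k=n$, the shares can be handed to the agents themselves. Austin's moving knife procedure \cite{Au} finds such a division for two agents with equal entitlements. Agreement may force a share to be scattered over many separate pieces, and we want to know how many.

On an interval or a circle, the answer depends on the entitlements. For equal entitlements, $n(k-1)$ cuts of an interval suffice, by the theorems of Hobby and Rice \cite{HR} for $k=2$ and of Alon \cite{A} in general. For two shares with arbitrary entitlements, Stromquist and Woodall \cite{SW} proved that $2n-2$ cuts of a circle suffice when $n\geq2$, and that all of them can be needed if the entitlements are irrational. Goldberg and Li \cite{GL} studied the rational case. Segal-Halevi \cite{SH} found a similar doubling for \textbf{weighted proportional division}, in which each agent only asks that her own share be worth at least her entitlement.

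Cakes shaped like networks, or graphical cakes, were studied by Bei, Elkind, Segal-Halevi and Suksompong \cite{BESS}. They showed that with $q+1$ connected pieces in total, the largest value that can be guaranteed to both of two agents on every connected graph is $\frac12-\frac1{2\cdot3^q}$. In particular, no fixed number of pieces allows consensus on all graphs. Hanke and Pires \cite{HP} gave upper bounds for $n=k=2$ by tracing the graph depth first and dividing the resulting circle. They obtained $h+1$ pieces per agent on a tree of height $h$, then $r+2$ pieces per agent on a connected graph of radius $r$, and $s+2r+4$ pieces in total when there are $s$ components. Yuen and Suksompong \cite{YS} used a similar tracing for approximate envy-freeness. Hanke and Pires showed that their bound is sharp for stars, and left three questions open. Can a tree of height $h>1$ require $2h+2$ pieces? Is the bound for stars still sharp for weighted proportional division? What happens on non-circular cakes with $n\geq3$ agents?

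We answer the first two questions affirmatively, and determine the worst case in the third for all sufficiently tall trees. For $n\geq2$, tracing a tree and repeatedly applying the Stromquist--Woodall theorem gives $(2n-2)(k-1)h+k$ pieces, so one might expect unequal entitlements to almost double the count on trees too. In fact, once $h\geq2n-1$, the worst case does not depend on the entitlements at all.

Section \ref{sec:setup} fixes the model. Section \ref{sec:interval} contains the main tool for the upper bounds, a theorem on nested partitions of an interval that combines linear rounding with a degree argument. The remaining sections prove the following results, in which pieces are counted over all shares together.

\begin{itemize}
\item For any two unequal entitlements, there is a star with two valuations for which every weighted proportional division has at least four connected pieces (Section \ref{sec:star}).
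\item For all $n$, $k$, $h$ and all entitlements, there is a tree of height $h$ with $n$ valuations for which every weighted consensus division has at least $n(k-1)h+k$ connected pieces. This is the exact worst case if $h\geq2n-1$, if $n\leq2$, or if the entitlements are equal (Section \ref{sec:tree}).
\item For $n\geq2$ and two irrational entitlements, a tree of height $h$ can require $(n-1)(h+1)+2$ pieces, which exceeds the previous bound when $h\leq n-2$. For weighted proportional division between two agents with unequal entitlements, the worst case is exactly $h+3$ (Section \ref{sec:short}).
\item If $r\geq2n-1$, if $n\leq2$, or if the entitlements are equal, the worst case for graphs with $s$ components of radius at most $r$, where $r\geq1$, is exactly $s+(k-1)(nr+\min\{n,s\})$. For $n=k=2$ and $s\geq2$, the bound $s+2r+4$ can therefore be lowered to $s+2r+2$ and no further (Sections \ref{sec:connected} and \ref{sec:general}).
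\end{itemize}

\noindent For $n\geq3$, unequal entitlements and $h\leq2n-2$, our bounds for trees differ by at most $(n-1)(k-1)$, and we do not determine the exact value in general.

\section{Setup}\label{sec:setup}

We use the model of \cite{BESS,HP}. A \textbf{graphical cake} is a finite graph without isolated vertices in which every edge is regarded as a closed interval. Loops and parallel edges are allowed. A \textbf{share} is a finite union of closed subintervals of edges, each of positive length. A \textbf{division} is a tuple $(\alpha_1,\dots,\alpha_k)$ of shares that cover the cake and have finite pairwise intersections. In particular, a vertex may belong to several shares. The \textbf{connected pieces} of a division are the connected components of its shares. When we intersect shares, we discard any isolated points.

A \textbf{valuation} is a non-atomic Borel probability measure on the cake. As in \cite{HP}, it may vanish on some intervals. Throughout, $n\geq1$, $k\geq2$ and $h,r,s\geq1$ are integers.

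\begin{definition}
An \textbf{entitlement vector} is a vector $\bt=(t_1,\dots,t_k)$ of positive numbers with sum $1$. Given valuations $v_1,\dots,v_n$, a division is a \textbf{weighted consensus division} if $v_i(\alpha_j)=t_j$ for all $i$ and $j$. When $n=k$, it is \textbf{weighted proportional} if $v_i(\alpha_i)\geq t_i$ for all $i$.
\end{definition}

In a rooted tree, the depth of a vertex is its distance from the root. The \textbf{height} of a tree is the largest depth, for a root chosen to minimise it. For a vertex $u$ other than the root, the \textbf{branch} $B_u$ consists of the edge from $u$ to its parent together with everything below $u$.

\begin{definition}
Let $P(n,h,\bt)$ be the least number $P$ such that every tree of height at most $h$, with any $n$ valuations, has a weighted consensus division for $\bt$ with at most $P$ connected pieces.
\end{definition}

Given a division, let $m(p)$ be the number of shares containing the point $p$. We call $p$ a \textbf{cut} if $m(p)\geq2$. The \textbf{cost} of the division is $\sum_p(m(p)-1)$. If there are only two shares, or if the cake is an interval, the cost equals the number of cuts.

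\begin{lemma}\label{lem:count}
On a forest with $s$ components, a division of cost $c$ has exactly $s+c$ connected pieces.
\end{lemma}

\begin{proof}
Subdivide the edges at the cuts, so that each share becomes a subforest. The number of components of a forest is its number of vertices minus its number of edges. Summing this over the shares counts each edge once and each vertex $p$ exactly $m(p)$ times, which gives $s+c$.
\end{proof}

The usual device of splitting off one share at a time reduces upper bounds to the case $k=2$.

\begin{lemma}\label{lem:peel}
Suppose that a cake has a weighted consensus division of cost at most $c$ for any $n$ valuations and any two entitlements. Then it has one of cost at most $(k-1)c$ for any $n$ valuations and any $k$ entitlements.
\end{lemma}

\begin{proof}
We use induction on $k$. For $k\geq3$, take a weighted consensus division for $(t_1,\dots,t_{k-2},t_{k-1}+t_k)$ of cost at most $(k-2)c$, and let $\rho$ be its last share. Apply the hypothesis to the valuations $v_i(\,\cdot\cap\rho)/v_i(\rho)$ and entitlements in the ratio $t_{k-1}:t_k$. This gives a division $(\beta,\beta')$ of the whole cake. Replace $\rho$ by $\rho\cap\beta$ and $\rho\cap\beta'$. The new shares have the required values. Each $m(p)$ increases by at most one, and can increase only if $p\in\beta\cap\beta'$.
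\end{proof}

\section{Interval cakes}\label{sec:interval}

We use three classical results.

\begin{theorem}\label{thm:known}
The following hold on the cake $[0,1]$.
\begin{enumerate}[(i)]
\item \textup{(Hobby and Rice \cite{HR})} For any $n$ finite non-atomic signed measures, there is a division $(\sigma,\sigma')$ with at most $n$ cuts such that each measure takes equal values on $\sigma$ and $\sigma'$.
\item \textup{(Alon \cite{A})} For any $n$ valuations and $k$ equal entitlements, there is a weighted consensus division with at most $n(k-1)$ cuts.
\item \textup{(Stromquist and Woodall \cite{SW})} For any $n\geq2$ valuations and any two entitlements, there is a weighted consensus division with at most $2n-2$ cuts.
\end{enumerate}
\end{theorem}

In the rest of this section, $v_1,\dots,v_n$ are finite non-atomic measures on $[0,1]$, not necessarily of mass one. A \textbf{fractional share} is a step function $f:[0,1]\to[0,1]$, where we ignore the values at finitely many points. Its value is the vector
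$$v(f)=\Bigl(\int f\,dv_1,\ \dots,\ \int f\,dv_n\Bigr)\in\mathbb R^n.$$
We identify a share with its indicator function, and its cuts with the jumps of that function.

By a partition we mean a partition of $[0,1]$ into finitely many intervals of positive length, called \textbf{cells}. A cell is \textbf{mixed} for $f$ if $f$ is neither identically $0$ nor identically $1$ on it. The first lemma is the standard rounding step familiar from Beck and Fiala \cite{BF}; see \cite{AG} for its use in consensus division.

\begin{lemma}\label{lem:round}
Let $f$ be a fractional share that is constant on each cell of a partition. By changing the constants on mixed cells only, and without changing $v(f)$, we can make the vectors $v(C)$ of the mixed cells $C$ linearly independent. At most $n$ cells are then mixed.
\end{lemma}

\begin{proof}
If the vectors are dependent, add a multiple of a linear dependence to the constants on the mixed cells. Increase the multiple until one constant reaches $0$ or $1$. This preserves $v(f)$ and reduces the number of mixed cells, so repeating it proves the lemma.
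\end{proof}

The second lemma comes from the repeated halving argument of Stromquist and Woodall \cite{SW} (see also \cite[Section 4]{GL}), applied to a step function in place of a constant.

\begin{lemma}\label{lem:step}
Let $f$ be a fractional share whose jumps lie in a finite set $J$. There is a share $\alpha$ with $v(\alpha)=v(f)$ that has at most $2n-1$ cuts outside $J$ and agrees with $f$ wherever $f$ is $0$ or $1$.
\end{lemma}

\begin{proof}
First suppose that all values of $f$ are multiples of $2^{-b}$, and use induction on $b$. If $b=0$, then $f$ is already a share. If $b\geq1$, let $Z$ be the share on which $f\geq\frac12$; it has no cuts outside $J$. The function $2f-1_Z$ is a fractional share whose jumps lie in $J$ and whose values are multiples of $2^{-(b-1)}$. Let $Y$ be the share that the induction hypothesis gives for this function. Then $v(Y)+v(Z)=2v(f)$, and both $Y$ and $Z$ agree with $f$ wherever $f$ is $0$ or $1$.

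Apply Theorem \ref{thm:known}(i) to the signed measures $S\mapsto v_i(S\cap Y)-v_i(S\cap Z)$, and put
$$\beta=(Y\cap\sigma)\cup(Z\cap\sigma'),\qquad \beta'=(Y\cap\sigma')\cup(Z\cap\sigma).$$
Both shares have value $v(Z)+\frac12(v(Y)-v(Z))=v(f)$, and both agree with $f$ wherever $f$ is $0$ or $1$. Near a point that is not a cut of $\sigma$, one of them coincides with $Y$ and the other with $Z$. So, outside $J$ and the cuts of $\sigma$, they have at most $2n-1$ cuts between them, and one of them has at most $n-1$. That share has at most $2n-1$ cuts outside $J$.

For general $f$, round its values down to multiples of $2^{-b}$ and let $b\to\infty$. Pass to a subsequence of the resulting shares along which, in each interval of $[0,1]\setminus J$, the number of cuts and the pattern of zeros and ones are constant and the cuts converge. The limiting share has value $v(f)$ because the measures are non-atomic, and it inherits the other two properties.
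\end{proof}

Now let $\mathcal P_1,\dots,\mathcal P_h$ be partitions, each refining the previous one. Define the \textbf{weight} of a share $\alpha$ by
$$w(\alpha)=\sum_{\ell=1}^{h-1}\#\{\text{cells of $\mathcal P_\ell$ mixed for $\alpha$}\}\ +\ \#\{\text{cuts of $\alpha$ interior to cells of $\mathcal P_h$}\}.$$
In Section \ref{sec:tree}, the partitions will come from the levels of a tree, and the weight will bound the number of cuts away from the root.

The two lemmas give $n$ mixed cells per level, followed by up to $2n-1$ cuts. To improve on this, we deform the fractions on $n$ mixed cells continuously into initial segments of those cells. If a solution survives the deformation, it needs only $n$ cuts. Otherwise a solution escapes through a configuration with at most $n-1$ mixed cells, and we can arrange to make this saving at every level.

\begin{theorem}\label{thm:nested}
Let $f_0$ be a fractional share that is constant on each cell of $\mathcal P_1$. There is a share $\alpha$ with $v(\alpha)=v(f_0)$ and $w(\alpha)\leq nh+\delta(n,h)$, where
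$$\delta(n,h)=\min\bigl\{n-1,\ \max\{0,\,2n-1-h\}\bigr\}.$$
\end{theorem}

\begin{proof}
Applying Lemma \ref{lem:round} to one partition creates no new mixed cell in a coarser one. So we may apply it to $\mathcal P_1,\dots,\mathcal P_h$ in turn and finish with Lemma \ref{lem:step}. This gives weight at most $n(h-1)+2n-1=nh+n-1$. It remains to find a share of value $z=v(f_0)$ whose weight is at most the larger of $nh$ and
\begin{equation}\label{eq:cheap}
(n-1)(h-1)+3n-2=nh+2n-1-h.
\end{equation}

For $1\leq j\leq h$, call a fractional share $f$ \textbf{$j$-good} if $v(f)=z$, if $f$ is constant on each cell of $\mathcal P_j$, and if at most $n-1$ cells of $\mathcal P_\ell$ are mixed for each $\ell<j$. The function $f_0$ is $1$-good. Let $j$ be the largest index for which a $j$-good function $f$ exists. If $j=h$, Lemma \ref{lem:step} gives weight at most $(n-1)(h-1)+2n-1$, which is at most \eqref{eq:cheap}. We may therefore assume that $j<h$.

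By Lemma \ref{lem:round}, we may assume that the mixed cells of $\mathcal P_j$ have linearly independent values. There are exactly $n$ of them, since otherwise $f$ would be $(j+1)$-good. Call them $C_1,\dots,C_n$, and let $x_a^*\in(0,1)$ be the constant that $f$ takes on $C_a$.

For $x\in[0,1]^n$, let $g_x$ agree with $f$ outside these cells, and on $C_a$ let it be the indicator of the initial segment of relative length $x_a$. Then $g_x$ takes only the values $0$ and $1$. It has the following two properties.
\begin{enumerate}[(a)]
\item For $\ell<j$, every cell of $\mathcal P_\ell$ that is mixed for $g_x$ is mixed for $f$. Hence there are at most $n-1$ such cells.
\item For $\ell\geq j$, the number of jumps of $g_x$ interior to cells of $\mathcal P_\ell$ is at most the number of coordinates of $x$ in $(0,1)$. The same bound therefore holds for the number of mixed cells of $\mathcal P_\ell$.
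\end{enumerate}

For $j\leq\ell\leq h$, let $g_x^\ell$ be obtained by averaging $g_x$, with respect to length, over each cell of $\mathcal P_\ell$. Put $g_x^{h+1}=g_x$, and interpolate:
$$g_x^{\ell+\theta}=(1-\theta)g_x^\ell+\theta g_x^{\ell+1}\qquad(j\leq\ell\leq h,\ \ 0\leq\theta\leq1).$$
For $\lambda\in[j,h+1]$, define $F_\lambda:[0,1]^n\to\mathbb R^n$ by $F_\lambda(x)=v(g_x^\lambda)$. This is jointly continuous in $\lambda$ and $x$, because the measures are non-atomic. The initial map is
$$F_j(x)=z+\sum_{a=1}^n(x_a-x_a^*)\,v(C_a).$$
It is affine and injective, and takes the value $z$ at an interior point of the cube. Its Brouwer degree at $z$ is therefore $\pm1$. Now either (i) no $F_\lambda$ takes the value $z$ on the boundary of the cube, or (ii) some $F_\lambda$ does.

\smallskip
\noindent\underline{Case (i):} By homotopy invariance, $F_{h+1}$ has non-zero degree at $z$. So $v(g_x)=z$ for some $x$. By (a) and (b), the share $g_x$ has weight at most $nh$.

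\smallskip
\noindent\underline{Case (ii):} Let $g=g_x^\lambda$ have value $z$, where $x$ is on the boundary and $\lambda\in[\ell,\ell+1]$ for an integer $\ell$ with $j\leq\ell\leq h$. At most $n-1$ coordinates of $x$ lie in $(0,1)$. By (a) and (b), $g_x$ has at most $n-1$ mixed cells in every partition. On a cell of one of $\mathcal P_1,\dots,\mathcal P_\ell$ that is not mixed for $g_x$, both $g_x^\ell$ and $g_x^{\ell+1}$ coincide with $g_x$. Hence $g$ has at most $n-1$ mixed cells in each of $\mathcal P_1,\dots,\mathcal P_\ell$.

If $\ell<h$, then $g$ is constant on each cell of $\mathcal P_{\ell+1}$. It is then $(\ell+1)$-good, contrary to the choice of $j$. Thus $\ell=h$. Every jump of $g$ interior to a cell of $\mathcal P_h$ is a jump of $g_x$, so there are at most $n-1$ of them. Lemma \ref{lem:step} turns $g$ into a share of the same value, with no new mixed cells and at most $2n-1$ further cuts. Its weight is at most \eqref{eq:cheap}.
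\end{proof}

\section{Star cakes}\label{sec:star}

We now turn to lower bounds. The first construction surrounds every segment valued by one of the first $n-1$ agents with segments valued by the last agent. It adapts the interleaved valuations used on circles and intervals in \cite{SW,SH,GL}.

Suppose that $n\geq2$ and that $(n-1)N$ edges of a cake have been marked and sorted into $n-1$ groups of size $N$. The \textbf{guarded valuations} are defined as follows. For $i<n$, agent $i$ spreads value $1/N$ uniformly over the middle third of each edge in group $i$. Agent $n$ spreads value $1/(2(n-1)N)$ uniformly over each outer third of each marked edge. We write $\{y\}$ for the fractional part of $y$.

\begin{lemma}\label{lem:guard}
Let $0<t<1$ satisfy $0<\{Nt\}<1/(2n-2)$. For the guarded valuations, every division $(\alpha,\beta)$ with
\begin{equation}\label{eq:ineq}
v_i(\alpha)\geq t\quad(1\leq i<n)\qquad\text{and}\qquad v_n(\alpha)\leq t
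\end{equation}
has at least $2n-2$ cuts in the interiors of marked edges.
\end{lemma}

\begin{proof}
Put $M=\lfloor Nt\rfloor$. Since $Nt>M$, the share $\alpha$ contains a segment of the middle third of at least $M+1$ edges in each group. These edges have at least $(2n-2)(M+1)$ outer thirds in total. On the other hand, the number of outer thirds contained in $\alpha$ is at most $(2n-2)Nt<(2n-2)M+1$, and hence at most $(2n-2)M$. So at least $2n-2$ outer thirds of these edges are not contained in $\alpha$. Each of them forces a cut in the interior of its edge, on its own side of the chosen segment. These cuts are distinct.
\end{proof}

For $n=2$, condition \eqref{eq:ineq} says precisely that the division is weighted proportional. This lets us answer the question posed before Example 4.2 in \cite{HP}.

\begin{theorem}\label{thm:star}
For every entitlement vector $(t,1-t)$ with $t\neq\frac12$, there is a star with two valuations for which every weighted proportional division has at least four connected pieces.
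\end{theorem}

\begin{proof}
There are arbitrarily large $N$ with $0<\{Nt\}<\frac12$. For irrational $t$, this follows from the density of its multiples modulo $1$. For $t=a/b$ in lowest terms, we have $b\geq3$ and can take $Na\equiv1\pmod b$. Choose such an $N$ with $2/N<\min\{t,1-t\}$, and give the star with $N$ edges the guarded valuations.

By Lemma \ref{lem:guard}, a weighted proportional division has at least two cuts in the interiors of edges. Suppose that it has only two cuts. Then the centre is not a cut, so the edges without a cut all belong to one share. The other share lies in at most two edges. It is worth at most $2/N$ to either agent, which is too little. So there are at least three cuts, and Lemma \ref{lem:count} gives at least four pieces.
\end{proof}

\begin{example}
For entitlements $(\frac9{20},\frac{11}{20})$, the proof works with a star of five edges.
\end{example}

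\section{Tree cakes}\label{sec:tree}

For integers $D_1,\dots,D_h\geq2$, let $T(D_1,\dots,D_h)$ be the rooted tree of height $h$ in which every vertex of depth $\ell-1$ has $D_\ell$ children. It has $N_\ell=D_1\cdots D_\ell$ vertices of depth $\ell$, where $N_0=1$. Call a valuation on it \textbf{even} if every leaf edge is worth $1/N_h$.

We distinguish $h+1$ disjoint \textbf{layers}. For $0\leq\ell<h$, the layer $\Lambda_\ell$ is the set of vertices of depth $\ell$. The layer $\Lambda_h$ is the set of interior points of leaf edges. Write $\|y\|$ for the distance from $y$ to the nearest integer.

The idea is to read the value of a share as a number with one digit for each level, as in the familiar arguments for the bisection width of complete trees. If the degrees are much larger than the number of cuts, then each digit can only be changed substantially by a cut in its own layer.

\begin{lemma}\label{lem:digit}
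Let $v$ be an even valuation on $T(D_1,\dots,D_h)$, and let $(\alpha,\beta)$ be a division with at most $L$ cuts.
\begin{enumerate}[(i)]
\item If $0\leq\ell<h$ and $\Lambda_\ell$ contains no cut, then $\|N_\ell\,v(\alpha)\|\leq L/D_{\ell+1}$.
\item If $\Lambda_h$ contains no cut, then $N_h\,v(\alpha)$ is an integer.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let $a$ be the number of vertices of depth $\ell$ that lie in $\alpha$. The branches $B_u$ with $u$ of depth $\ell+1$ are each worth $1/N_{\ell+1}$, and together they carry all the value. They meet only in $\Lambda_\ell$, so at most $L$ of them contain a cut. Each of the others lies wholly in the share containing its top vertex. Therefore
$$|N_{\ell+1}\,v(\alpha)-aD_{\ell+1}|\leq L,$$
and we divide by $D_{\ell+1}$. In (ii), every leaf edge lies wholly in one share.
\end{proof}

\begin{lemma}\label{lem:layers}
For every entitlement vector $\bt$ and all $h$ and $L$, there is a tree $T=T(D_1,\dots,D_h)$ with the following property. If $v$ is even and $(\alpha_1,\dots,\alpha_k)$ is a division of $T$ with at most $L$ cuts and with $v(\alpha_j)=t_j$ for all $j$, then
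$$\sum_{p\in\Lambda_\ell}\bigl(m(p)-1\bigr)\geq k-1\qquad\text{for every }0\leq\ell\leq h.$$
\end{lemma}

\begin{proof}
For a non-empty proper subset $S$ of $\{1,\dots,k\}$, put $t_S=\sum_{j\in S}t_j\in(0,1)$. We take the $D_\ell$ to be primes that divide the denominator of no rational $t_S$. Then $N_\ell t_S$ is never an integer. Choosing the primes one after another, we can make them so large that
$$\|N_\ell t_S\|>L/D_{\ell+1}\qquad\text{for all $S$ and all }0\leq\ell<h.$$

Fix a layer $\Lambda_\ell$, and form a multigraph on $\{1,\dots,k\}$ as follows. For each cut $p\in\Lambda_\ell$, join the indices of the shares containing $p$ by a path with $m(p)-1$ edges. Suppose that this multigraph is disconnected, and let $S$ be a component. Merge the shares indexed by $S$, and merge the others. The resulting division into two shares has at most $L$ cuts, none of them in $\Lambda_\ell$, and its first share is worth $t_S$. This contradicts Lemma \ref{lem:digit}. So the multigraph is connected and has at least $k-1$ edges.
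\end{proof}

\begin{theorem}\label{thm:lower}
For all $n$ and $h$ and every entitlement vector $\bt=(t_1,\dots,t_k)$, there is a tree of height $h$ with $n$ valuations for which every weighted consensus division has at least $n(k-1)h+k$ connected pieces.
\end{theorem}

\begin{proof}
Take $T$ from Lemma \ref{lem:layers} with $L=n(k-1)(h+1)$, and identify the roots of $n$ copies of $T$. The resulting tree has diameter $2h$, and hence height $h$. Give agent $i$ an even valuation on the $i$th copy.

We claim that every weighted consensus division has cost at least $(k-1)(nh+1)$. This is clear if it has more than $L$ cuts. Otherwise Lemma \ref{lem:layers} applies to its restriction to each copy. The common root then contributes $k-1$ to the cost. Each of the $nh$ other layers contributes at least $k-1$, and these layers are disjoint. This proves the claim, and Lemma \ref{lem:count} completes the proof.
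\end{proof}

\begin{example}
For $n=k=2$, the bound is $2h+2$. This answers the question in \cite[Remark 5.4]{HP} for every height and every pair of entitlements. For equal entitlements, take two complete $(4h+1)$-ary trees of height $h$ with a common root, one valued evenly by each agent. Every $N_\ell$ is odd, so $\|N_\ell/2\|=\frac12>\frac{2h}{4h+1}$. If a consensus division had at most $2h$ cuts, Lemma \ref{lem:digit} would force a cut at the root and in each of the $2h$ other layers, a contradiction.
\end{example}

To match Theorem \ref{thm:lower}, we transfer the results of Section \ref{sec:interval} to trees using the depth-first tracing of \cite[Section 5]{HP}. Take a rooted tree with all depths at most $h$, and lay its edges end to end along $[0,1]$ in depth-first order. For a forest of such trees, lay out one tree after another. Valuations on the forest become valuations on $[0,1]$, and a division of $[0,1]$ induces a division of the forest with the same values.

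Every branch occupies an interval. For $1\leq\ell\leq h$, let the cells of $\mathcal P_\ell$ be the intervals of the branches $B_u$ with $u$ of depth $\ell$, together with the intervals of the single edges whose lower endpoint has depth less than $\ell$. Each partition refines the previous one, and the cells of $\mathcal P_h$ are the edges.

\begin{lemma}\label{lem:trace}
For this tracing, the following hold.
\begin{enumerate}[(i)]
\item If a division of $[0,1]$ has $q$ cuts, then in the induced division the roots together contribute at most $q$ to the cost, and the other points contribute at most $qh$.
\item The division into two shares induced by a share $\alpha$ of $[0,1]$ has at most $w(\alpha)$ cuts other than roots.
\end{enumerate}
\end{lemma}

\begin{proof}
All edges at a non-root vertex $u$ lie in $B_u$. So $m(u)-1$ is at most the number of cuts interior to the interval of $B_u$. The same holds for a root, with its whole tree in place of a branch. For vertices of a given depth, these intervals have disjoint interiors. Vertices of depth $h$ are leaves and are never cuts.

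In (i), each of the depths $0,\dots,h-1$ therefore contributes at most $q$, and so do the interiors of the edges taken together. In (ii), a cut at a vertex $u$ of depth $\ell\in\{1,\dots,h-1\}$ makes $B_u$ a mixed cell of $\mathcal P_\ell$, while the cuts interior to edges are counted by the last term of $w(\alpha)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\bt=(t_1,\dots,t_k)$ be an entitlement vector. If $h\geq2n-1$, if $n\leq2$, or if all entitlements are equal, then
$$P(n,h,\bt)=n(k-1)h+k.$$
In all cases, $n(k-1)h+k\leq P(n,h,\bt)\leq n(k-1)h+k+(k-1)\delta(n,h)$.
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{thm:lower}. For two entitlements $(t,1-t)$, apply Theorem \ref{thm:nested} to the constant function $f_0=t$. By Lemma \ref{lem:trace}(ii), we obtain a weighted consensus division of the tree of cost at most $nh+\delta(n,h)+1$. Lemmas \ref{lem:peel} and \ref{lem:count} give the general upper bound. If $h\geq2n-1$, which always holds when $n=1$, then $\delta(n,h)=0$.

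In the remaining two cases, the interval has a weighted consensus division with at most $n(k-1)$ cuts. For equal entitlements this is Theorem \ref{thm:known}(ii), and for $n=2$ it follows from Theorem \ref{thm:known}(iii) and Lemma \ref{lem:peel}. The root contributes at most $k-1$ to the cost of any division. By Lemma \ref{lem:trace}(i), the induced division has cost at most $n(k-1)h+k-1$, as required.
\end{proof}

In particular, when $n\geq2$ agents share a tree among themselves and $h\geq2n-1$, the worst case is exactly $n(n-1)h+n$ connected pieces, whatever their entitlements.

\subsection{Short trees and proportional division}\label{sec:short}

Combining the layers with the guarded valuations shows that Theorem \ref{thm:main} needs a condition on the height.

\begin{theorem}\label{thm:short}
Let $n\geq2$, and suppose that $t\in(0,1)$ is not a fraction with denominator at most $2n-2$. For every $h$, there is a tree of height $h$ with $n$ valuations for which every division $(\alpha,\beta)$ satisfying \eqref{eq:ineq} has at least $(n-1)(h+1)+2$ connected pieces. This applies in particular to weighted consensus divisions for $(t,1-t)$.
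\end{theorem}

\begin{proof}
Put $L=(n-1)(h+1)$. Choose $D_1,\dots,D_h$ one after another so that
\begin{equation}\label{eq:choice}
\|N_\ell t\|>2L/D_{\ell+1}\quad(0\leq\ell<h)\qquad\text{and}\qquad 0<\{N_ht\}<1/(2n-2).
\end{equation}
If $t$ is irrational, all sufficiently large choices satisfy the first condition. The second holds for arbitrarily large $D_h$, since the multiples of $N_{h-1}t$ are dense modulo $1$. If $t=a/b$ in lowest terms, take the $D_\ell$ large and coprime to $b$, with $N_ha\equiv1\pmod b$. Then $\{N_ht\}=1/b<1/(2n-2)$.

Identify the roots of $n-1$ copies of $T(D_1,\dots,D_h)$. Use the guarded valuations with $N=N_h$, where group $i$ consists of the leaf edges of the $i$th copy. Then $v_i$ is even on the $i$th copy for each $i<n$. Suppose that a division satisfying \eqref{eq:ineq} has at most $L$ cuts.

For a leaf edge $e$, let $a_e$ be the fraction of its middle third that lies in $\alpha$, and let $b_e$ be the corresponding fraction of the union of its outer thirds. Both numbers lie in $[0,1]$, and they are equal unless $e$ has an interior cut. Hence
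$$N\sum_{i<n}v_i(\alpha)=\sum_ea_e\leq\sum_eb_e+L=(n-1)Nv_n(\alpha)+L\leq(n-1)Nt+L.$$
Each $v_i(\alpha)$ with $i<n$ is at least $t$, so each is at most $t+L/N$. It follows that $|N_\ell v_i(\alpha)-N_\ell t|\leq L/D_{\ell+1}$ for $\ell<h$. By \eqref{eq:choice}, we have $\|N_\ell v_i(\alpha)\|>L/D_{\ell+1}$.

Lemma \ref{lem:digit} now shows that the root is a cut, and that each copy has a cut at each of the depths $1,\dots,h-1$. Lemma \ref{lem:guard} gives another $2n-2$ cuts inside leaf edges. The total is at least
$$1+(n-1)(h-1)+(2n-2)=L+1,$$
a contradiction. So there are at least $L+1$ cuts, and at least $L+2$ pieces by Lemma \ref{lem:count}.
\end{proof}

\begin{theorem}\label{thm:prop}
For weighted proportional division between two agents with entitlements $(t,1-t)$, the worst-case number of connected pieces on trees of height at most $h$ is $h+3$ if $t\neq\frac12$, and $h+2$ if $t=\frac12$.
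\end{theorem}

\begin{proof}
For $t\neq\frac12$, the lower bound is Theorem \ref{thm:short} with $n=2$. For the upper bound, trace the tree, start from the constant function $f=t$, and treat $\mathcal P_1,\dots,\mathcal P_h$ in turn. While two cells of the current partition are mixed, there is a non-zero change of their two constants that preserves $v_1(f)$. Choose its sign so that $v_2(f)$ does not increase, and follow it until one constant reaches $0$ or $1$.

We end with $v_1(f)=t$, $v_2(f)\leq t$, and at most one mixed cell in each partition. If an edge is mixed, Theorem \ref{thm:known}(iii) replaces the constant on it by a share with the same two values and at most two interior cuts. Here we normalise the two measures on that edge, replacing any that vanishes there by length. The resulting weight is at most $h+1$. By Lemmas \ref{lem:trace} and \ref{lem:count}, there are at most $h+3$ pieces.

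For $t=\frac12$, we have $P(1,h,(\frac12,\frac12))=h+2$. The first agent can therefore halve the cake with at most $h+2$ pieces and let the second choose, as in \cite[Remark 5.2]{HP}. If the valuations are identical, every proportional division is a consensus division, so $h+2$ pieces can be necessary.
\end{proof}

\begin{remark}
For $n$ and $t$ as in Theorem \ref{thm:short}, our results give
$$\max\{0,\,n-1-h\}\ \leq\ P\bigl(n,h,(t,1-t)\bigr)-(nh+2)\ \leq\ \max\{0,\,2n-1-h\}.$$
So the height from which the formula $nh+2$ holds lies between $n-1$ and $2n-1$. For stars the lower bound is exact, since Theorem \ref{thm:known}(iii) and Lemma \ref{lem:trace}(i) give a division with at most $2n$ pieces. We do not know whether it is exact for $n\geq3$ and $2\leq h\leq2n-2$.
\end{remark}

\section{Connected graphical cakes}\label{sec:connected}

The \textbf{radius} of a connected graph is the least number such that some vertex is within that distance of all others. In \cite[Section 6]{HP}, a graph of radius $r$ is opened up into a tree of height at most $r+1$ by detaching the edges outside a spanning tree. Grouping the deepest of those edges into trails avoids the extra level.

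\begin{lemma}\label{lem:unfold}
Let $r\geq1$. Every connected graphical cake $G$ of radius at most $r$ can be obtained from a tree cake of height at most $r$ by identifying finitely many points.
\end{lemma}

\begin{proof}
Take a breadth-first spanning tree in which all depths are at most $r$. If an edge outside this tree has an endpoint of depth less than $r$, attach it there as a new leaf edge. The remaining edges form a graph $H$ on the vertices of depth $r$, all of which are still leaves of the tree.

By Euler's theorem, the edges of a component of $H$ either form one closed trail, or split into trails whose endpoints are the vertices of odd degree, each used once. So the edges of $H$ split into trails with distinct starting vertices. For each trail, lengthen the leaf edge that ends at its starting vertex by an interval running along the trail. The lengthened edge is still a single leaf edge, so the height remains at most $r$. Identifying all copies of each vertex recovers $G$.
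\end{proof}

\begin{theorem}\label{thm:connected}
For $n$ agents and entitlement vector $\bt$, the worst-case number of connected pieces for weighted consensus division of connected graphical cakes of radius at most $r$ is $P(n,r,\bt)$. It equals $n(k-1)r+k$ if $r\geq2n-1$, if $n\leq2$, or if all entitlements are equal.
\end{theorem}

\begin{proof}
A tree of height at most $r$ has radius at most $r$, which gives the lower bound. Conversely, valuations on $G$ lift to the tree of Lemma \ref{lem:unfold}. A division of that tree projects to a division of $G$ with the same values. The projection is continuous, so it does not increase the number of connected pieces of any share.
\end{proof}

\section{General graphical cakes}\label{sec:general}

When the cake is disconnected, the agents' trees in Theorem \ref{thm:lower} can be placed in different components. Each additional root used in this way adds $k-1$ to the cost.

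\begin{theorem}\label{thm:general}
Let $\bt=(t_1,\dots,t_k)$ be an entitlement vector. Suppose that $r\geq2n-1$, that $n\leq2$, or that all entitlements are equal. For $n$ agents, the worst-case number of connected pieces for weighted consensus division of graphical cakes with $s$ components, each of radius at most $r$, is
$$s+(k-1)\bigl(nr+\min\{n,s\}\bigr).$$
The lower bound holds without any of the three conditions.
\end{theorem}

\begin{proof}
Put $d=\min\{n,s\}$. For the lower bound, take $n$ copies of the tree from Lemma \ref{lem:layers}, with $h=r$ and $L=n(k-1)(r+1)$. Sort them into $d$ non-empty groups, identify the roots within each group, and add $s-d$ separate edges of no value. Give agent $i$ an even valuation on the $i$th copy. A weighted consensus division either has more than $L$ cuts, or has a contribution of at least $k-1$ to its cost from each of the $d$ roots and each of the $nr$ other layers. In both cases its cost is at least $(k-1)(nr+d)$, and Lemma \ref{lem:count} applies.

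For the upper bound, Lemma \ref{lem:unfold} lets us assume that the cake is a forest of $s$ trees of height at most $r$. By Lemma \ref{lem:count}, we need a weighted consensus division of cost at most $(k-1)(nr+d)$. Either (i) $r\geq2n-1$, or (ii) $n=2$ or the entitlements are equal.

\smallskip
\noindent\underline{Case (i):} By Lemma \ref{lem:peel}, it suffices to treat two entitlements $(t,1-t)$. Trace the forest, and apply Lemma \ref{lem:round} to the constant function $t$ and the partition into whole trees. At most $d$ trees remain mixed. Assign each of the others to the share indicated by its constant. Now trace the mixed trees alone, and apply Theorem \ref{thm:nested} to their constants and the restricted measures. Since $\delta(n,r)=0$, Lemma \ref{lem:trace}(ii) gives at most $nr$ cuts other than roots. At most $d$ roots are cuts, so the cost is at most $nr+d$.

\smallskip
\noindent\underline{Case (ii):} As in the proof of Theorem \ref{thm:main}, the traced interval has a weighted consensus division with at most $n(k-1)$ cuts. By Lemma \ref{lem:trace}(i), the points other than roots contribute at most $n(k-1)r$ to the cost, and the roots contribute at most $n(k-1)$. Each root contributes at most $k-1$, so the roots also contribute at most $s(k-1)$. The cost is therefore at most $(k-1)(nr+d)$.
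\end{proof}

\end{document}
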